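# A SHORT PROOF OF BOOTSTRAP ASYMPTOTIC REFINEMENTS FOR HIGH-DIMENSIONAL NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Horowitz and Rafi (2024) show that a thresholded, SCAD-penalized extremum estimator selects the wrong model with probability $o(n^{-2})$, so that bootstrap tests in the selected model have the same asymptotic refinements as tests in the oracle model. Their proof uses four lemmas, Taylor expansions, and the Karush-Kuhn-Tucker conditions of an auxiliary minimization problem. This paper proves the theorem by counting. Each misclassified parameter adds a fixed minimum amount to the penalized population objective function, so the number of misclassified parameters is bounded by a multiple of the sampling error in the objective function. The proof is self-contained and uses only some of the original assumptions. It needs no differentiability, convexity, or conditions on a Hessian matrix, and it gives a smaller bound on the probability of a selection error.

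## 1. INTRODUCTION

This paper gives a short proof of the main theorem of Horowitz and Rafi (2024, Theorem 2.1), hereafter HR. The theorem concerns a sparse parameter $\theta_{0n}$ and the estimator

(1.1) $\quad \tilde\theta_n \in \arg\min_{\theta\in\Theta_n}\,[Q_n(\theta)+p_{\lambda_n}(\theta)].$

Here $Q_n$ is the objective function of an extremum estimator, and $p_{\lambda_n}$ is the SCAD penalty of Fan and Li (2001) with parameter $\lambda_n$. HR discard the components of $\tilde\theta_n$ whose magnitudes are below a threshold $\tau_n$, re-estimate the others without a penalty, and apply the bootstrap to the resulting model. They show that this model differs from the oracle model, which contains exactly the non-zero parameters, with probability $o(n^{-2})$. The bootstrap refinements available in the oracle model (Hall 1992) therefore carry over.

HR prove the theorem by placing $\tilde\theta_n$ in an $\ell_1$ ball of radius $\tau_n$ around $\theta_{0n}$. This requires a lower bound on the penalized population objective function outside the ball, which is the difficult part of their argument (Lemmas B.3 and B.4). They reduce the problem to the boundary of the ball, verify Karush-Kuhn-Tucker conditions there by using a partitioned Hessian matrix, and make a Taylor expansion. The result is a margin of order $\tau_n^2$.

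Correct selection does not require $\tilde\theta_n$ to be in that ball. It requires only that each component be on the correct side of the threshold. The proof given here counts the components that are not. If $N_n$ is their number and $Q_{n\infty}$ is the population objective function, then for all large $n$ and every sample,

(1.2) $\quad \lambda_n\tau_n N_n \le 2\sup_{\theta\in\Theta_n}|Q_n(\theta)-Q_{n\infty}(\theta)|.$

The reason is that a wrongly included parameter adds at least $\lambda_n\tau_n$ to the penalty, and a wrongly excluded one adds at least $\lambda_n\tau_n$ more to $Q_{n\infty}$ than it saves in penalty. Because $N_n$ is an integer, it is zero whenever the right-hand side of (1.2) is below $\lambda_n\tau_n$. The tail bound that HR assume then gives the theorem.

The auxiliary minimization problem does not arise in this argument, so HR's smoothness, convexity, and Hessian assumptions are not needed. In addition, the margin increases from order $\tau_n^2$ to $\lambda_n\tau_n$. I know of no previous proof of the theorem other than HR's.

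The ingredients of the argument have precedents. Comparing the objective function at the estimate and at the true parameter is the standard route to consistency (Amemiya 1985; Bühlmann and van de Geer 2011) and is used in HR's Lemma B.2. Huang and Xie (2007) combine quadratic growth of a least squares objective function with the boundedness and flatness of the SCAD penalty. HR's Lemma B.1 is the closest antecedent. It uses the same combination to show that $\theta_{0n}$ minimizes the penalized population objective function, but it does not extract a margin for selection errors. The contribution here is the observation that this comparison, made one component at a time, gives (1.2) and thereby the entire theorem.

In related work on linear models, Meinshausen and Yu (2009) and van de Geer, Bühlmann, and Zhou (2011) control the selection errors of the thresholded LASSO through its estimation error. Zhang and Zhang (2012) and Fan and Lv (2014) bound the number of false selections made by global minimizers with concave penalties. Fan and Lv's Condition 2, like (B.1) below, compares the smallest non-zero parameter with the square root of the largest value of the penalty. Loh and Wainwright (2017) show that nonconvex penalties can make incoherence conditions unnecessary. The transfer of results from the oracle model to a consistently selected model is a well-known device. See Pötscher (1991) and, for a recent application to the bootstrap, Schemet, Groll, and Friedrich-Welz (2026). Chatterjee and Lahiri (2013) obtain bootstrap refinements for penalized linear models in a different way, through higher-order expansions.

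Section 2 reviews HR's method, states the theorem, and extends it to parameters that are small but not zero. Section 3 concludes. Appendix A lists the assumptions and matches them with HR's. Appendix B contains the proofs.

## 2. THE METHOD

Section 2.1 fixes notation. The method and the main theorem are in Section 2.2, and the extension to small parameters is in Section 2.3.

### 2.1 *Notation*

The parameter set is $\Theta_n\subset\mathbb R^{p_n}$. The $j$'th components of $\theta$, $\theta_{0n}$, and $\tilde\theta_n$ are $\theta_j$, $\theta_{0n,j}$, and $\tilde\theta_{nj}$. Let $A_0=\{j:\theta_{0n,j}\neq0\}$, and let $\bar A_0$ be its complement. A set used as a subscript selects the corresponding subvector. The dependence of $Q_n$ on the sample is suppressed. The non-stochastic function $Q_{n\infty}$ is specified in Appendix A, and

$$\Delta_n=\sup_{\theta\in\Theta_n}|Q_n(\theta)-Q_{n\infty}(\theta)|.$$

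For a constant $a>2$, the SCAD penalty can be written as

(2.1) $\quad p_{\lambda_n}(\theta)=\displaystyle\sum_{j=1}^{p_n}\pi_n(|\theta_j|),\qquad \pi_n(v)=\int_0^v\min\Big\{\lambda_n,\ \frac{(a\lambda_n-u)_+}{a-1}\Big\}\,du .$

The integrand lies in $[0,\lambda_n]$, equals $\lambda_n$ if $u\le\lambda_n$, and vanishes if $u\ge a\lambda_n$. Hence $\pi_n$ is non-negative and non-decreasing, and

(2.2) $\quad \pi_n(v)=\lambda_n v\ \text{ if } v\le\lambda_n;\qquad \pi_n(v)=\pi_n(a\lambda_n)\le a\lambda_n^2\ \text{ if } v\ge a\lambda_n .$

No other property of the penalty is used.

The set of parameters that survive thresholding is

(2.3) $\quad \hat A_0=\{j:|\tilde\theta_{nj}|\ge\tau_n\}.$

The number of selection errors, $N_n$, is the number of indices that belong to exactly one of $\hat A_0$ and $A_0$.

The oracle estimator $\hat\theta^O_n$ minimizes $Q_n$ over $\{\theta\in\Theta_n:\theta_j=0 \text{ for } j\notin A_0\}$. The pseudo-oracle estimator $\hat\theta^{PO}_n$ is defined in the same way with $\hat A_0$ in place of $A_0$. As in HR, the estimators are taken to exist and be measurable. Any ties in the last two minimization problems are broken by a common rule.

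Let $T^{PO}$ be a statistic, computed in the model indexed by $\hat A_0$, for testing a hypothesis about $\theta_{0nA_0}$. The leading case is the symmetrical $t$ statistic

(2.4) $\quad T^{PO}=|\hat\theta^{PO}_{nj}-\theta_{0n,j}|/s^{PO},$

where $j\in A_0$ and $s^{PO}$ is a standard error. Let $T^O$ be the same statistic computed in the model indexed by $A_0$. The test may be defined arbitrarily if a parameter under test is not selected.

### 2.2 *Description and Properties of the Method*

HR's procedure has four steps.

Step 1: Compute $\tilde\theta_n$ from (1.1).

Step 2: Form $\hat A_0$ from (2.3).

Step 3: Compute $\hat\theta_n^{PO}$ and $T^{PO}$.

Step 4: Holding $\hat A_0$ fixed, resample the data with replacement and compute the $\alpha$-level bootstrap critical value $\hat c^{PO}_\alpha$. Reject the hypothesis if $T^{PO}>\hat c_\alpha^{PO}$.

Carrying out Steps 3 and 4 with $A_0$ in place of $\hat A_0$ gives the infeasible oracle test, which rejects if $T^O>\hat c_\alpha^O$. The following theorem compares the two tests. The constant $\zeta>0$ is the one that determines the rates of $\lambda_n$ and $\tau_n$ in assumption A2.

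**Theorem 2.1**: Under assumptions A1-A4 of Appendix A, there is a constant $\kappa>0$ such that for all sufficiently large $n$,

(2.5) $\quad P(\hat A_0\neq A_0)\le\exp(-\kappa n^{6\zeta})=o(n^{-2})$

and

(2.6) $\quad \big|P(T^{PO}>\hat c^{PO}_\alpha)-P(T^O>\hat c^O_\alpha)\big|\le\exp(-\kappa n^{6\zeta})=o(n^{-2}).$ ■

Assumptions A1-A4 are among HR's assumptions, so this result contains HR's Theorem 2.1. A margin of order $\tau_n^2$, as in their proof, corresponds to the exponent $n^{4\zeta}$ instead of $n^{6\zeta}$.

If the oracle bootstrap has the accuracy specified in assumption A5, then (2.6) and the triangle inequality give HR's bound on the error in the rejection probability,

(2.7) $\quad \big|P(T^{PO}>\hat c^{PO}_\alpha)-\alpha\big|=O(n^{-2}).$

The proof of (2.6) does not depend on the form of the statistic. One-sided tests, equal-tailed tests, and the associated confidence intervals therefore also inherit any polynomial order of accuracy that their oracle versions have.

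### 2.3 *Small Parameters*

The counting argument tolerates departures from exact sparsity. In this section only, let $A_0$ index the large components of $\theta_{0n}$, and allow the others to be non-zero. The oracle estimator and test are still those that set the components in $\bar A_0$ equal to zero.

**Proposition 2.2**: Under assumptions A1-A4 and A6, (2.5) and (2.6) hold for all sufficiently large $n$. ■

Assumption A6 requires $\|\theta_{0n\bar A_0}\|_1\le\tau_n/4$. For comparison, HR's Lemma B.5 states that $P(\hat A_0=A_0)\to1$ if $\|\theta_{0n\bar A_0}\|_1=o(\tau_n)$.

The proposition compares the feasible test with the test that omits the small parameters. Whether the latter has the correct level depends on the size of the omitted-variable bias relative to the standard error. That is the subject of HR's Theorem 2.2 and is not treated here.

## 3. CONCLUSIONS

HR's theorem follows from a deterministic inequality: the number of selection errors is at most $2\Delta_n/(\lambda_n\tau_n)$. The inequality rests on quadratic growth of the population objective function in the non-zero parameters, a lower bound on those parameters, and a penalty that is linear near zero and flat far from zero. It does not require locating the penalized estimator precisely. Inference in the selected model then inherits the accuracy of inference in the oracle model because the two coincide outside an event of very small probability.

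# APPENDIX A

This appendix states the assumptions. The source of each in HR is given in parentheses.

### A.1 *Assumptions for Theorem 2.1*

**Assumption A1** (HR 2(ii)): $\min_{j\in A_0}|\theta_{0n,j}|/\lambda_n\to\infty$.

**Assumption A2** (HR 2(iii) and definition b): $\lambda_n=\lambda_0n^{-1/4+2\zeta}$ and $\tau_n=\tau_0n^{-1/4+\zeta}$ for constants $\lambda_0>0$, $\tau_0>0$, and $0<\zeta<1/8$.

**Assumption A3** (HR 3(i) and definition a): For some non-stochastic function $Q_{n\infty}$, some $d>1-4\zeta$, and positive constants $C$, $c$, $\ell$, $\varepsilon_0$, and $n_0$,

$$P(\Delta_n>\varepsilon)\le C\exp(n^{1-d}-cn\varepsilon^2)$$

whenever $n>n_0$ and $\ell\tau_n^2\le\varepsilon\le\varepsilon_0$.

**Assumption A4** (HR 3(ii) and 3(iv)): $\theta_{0n}\in\Theta_n$, and for some constant $\rho>0$, all $n$, and all $\theta\in\Theta_n$,

$$Q_{n\infty}(\theta)-Q_{n\infty}(\theta_{0n})\ge\rho\,\|\theta_{A_0}-\theta_{0nA_0}\|_2^2 .$$

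The next assumption is used only to pass from (2.6) to (2.7).

**Assumption A5** (HR 5): Under the null hypothesis, $|P(T^O>\hat c_\alpha^O)-\alpha|=O(n^{-2})$.

None of these strengthens HR's hypotheses. Assumption A1 is their condition $|\theta_{0n,j}|\gg\lambda_n$ for each of the finitely many $j\in A_0$. Assumption A3 is their tail bound with the factor $m_n=\exp(n^{1-d})$ written out. Their assumption 3(iv) says that for every $v>0$, $Q_{n\infty}(\theta)-Q_{n\infty}(\theta_{0n})\ge\rho v^2$ for all $\theta\in\Theta_n$ with $\|\theta_{A_0}-\theta_{0nA_0}\|_2\ge v$. Setting $v$ equal to this norm gives A4 if the norm is positive. If it is zero, A4 holds because $\theta_{0n}$ minimizes $Q_{n\infty}$ by their assumption 3(ii). The formula in their assumption 5 has $o(n^{-2})$ in place of $O(n^{-2})$. If that is assumed, (2.7) holds with $o(n^{-2})$.

The following conditions of HR are not used:

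- Local convexity, monotonicity, and twice continuous differentiability of $Q_{n\infty}$ (their 3(iii)), and the uniqueness and interiority requirements of their 3(ii).
- Both conditions on the Hessian matrix (their 4).
- Independent sampling, compactness and $\ell_1$ boundedness of $\Theta_n$, and the bound on $p_n$ (their 1 and 2(i)).
- The requirement that the number of non-zero parameters be fixed.

Conditions on sampling and dimension remain relevant to verifying A3 and A5 in a particular model, as they are in HR.

### A.2 *Additional Assumption for Proposition 2.2*

**Assumption A6** (weaker than HR 1S): $\|\theta_{0n\bar A_0}\|_1\le\tau_n/4$ for all sufficiently large $n$.

In Proposition 2.2, the vector $\theta_{0n}$ in A4 is the true parameter, including its small components.

# APPENDIX B

Section B.1 is the complete proof of Theorem 2.1. Section B.2 proves Proposition 2.2, and Section B.3 gives an example that separates the present argument from HR's.

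### B.1 PROOF OF THEOREM 2.1

Let $K=[(a+1)/\rho]^{1/2}$. By assumptions A1 and A2, for all sufficiently large $n$,

(B.1) $\quad \tau_n\le\lambda_n\quad$ and $\quad|\theta_{0n,j}|\ge(a+K)\lambda_n$ for every $j\in A_0$.

**Lemma B.1**: If (B.1) and assumption A4 hold, then $\lambda_n\tau_nN_n\le2\Delta_n$.

**Proof**: For $\theta\in\Theta_n$, define the counts

$$L=\#\{j\in A_0:|\theta_j|<a\lambda_n\},\qquad F=\#\{j\in\bar A_0:|\theta_j|\ge\tau_n\}.$$

Each component counted in $L$ is at least $K\lambda_n$ away from its true value. By A4,

(B.2) $\quad Q_{n\infty}(\theta)-Q_{n\infty}(\theta_{0n})\ge\rho K^2\lambda_n^2L=(a+1)\lambda_n^2L .$

Next, apply (2.2) to $\pi_n(|\theta_j|)-\pi_n(|\theta_{0n,j}|)$. For $j\in A_0$, this difference is at least $-a\lambda_n^2$ if $j$ is counted in $L$, and otherwise it is zero because both arguments are at least $a\lambda_n$. For $j\in\bar A_0$, it is at least $\pi_n(\tau_n)=\lambda_n\tau_n$ if $j$ is counted in $F$, and otherwise it is non-negative. Summing over $j$ gives

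(B.3) $\quad p_{\lambda_n}(\theta)-p_{\lambda_n}(\theta_{0n})\ge\lambda_n\tau_nF-a\lambda_n^2L .$

Now set $\theta=\tilde\theta_n$. Add (B.2) and (B.3), and replace $Q_{n\infty}$ with $Q_n$ at both points at a total cost of at most $2\Delta_n$. This gives

$$\lambda_n^2L+\lambda_n\tau_nF\le[Q_n(\tilde\theta_n)+p_{\lambda_n}(\tilde\theta_n)]-[Q_n(\theta_{0n})+p_{\lambda_n}(\theta_{0n})]+2\Delta_n\le2\Delta_n,$$

where the last inequality follows from (1.1). Because $\tau_n\le\lambda_n<a\lambda_n$, every selection error is counted in $L$ or $F$, and the left-hand side is at least $\lambda_n\tau_n(L+F)\ge\lambda_n\tau_nN_n$. Q.E.D.

**Proof of Theorem 2.1**:

*Equation* (2.5): Let $\varepsilon_n=\lambda_n\tau_n/3=(\lambda_0\tau_0/3)\,n^{-1/2+3\zeta}$. If $\hat A_0\ne A_0$, then $N_n\ge1$, and Lemma B.1 gives $\Delta_n>\varepsilon_n$. By A2, $\varepsilon_n\to0$ and $\varepsilon_n/\tau_n^2\to\infty$. Therefore A3 applies for all sufficiently large $n$, and

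$$P(\hat A_0\neq A_0)\le P(\Delta_n>\varepsilon_n)\le C\exp\big(n^{1-d}-c\lambda_0^2\tau_0^2\,n^{6\zeta}/9\big).$$

Since $1-d<4\zeta$, (2.5) follows with $\kappa=c\lambda_0^2\tau_0^2/10$.

*Equation* (2.6): If $\hat A_0=A_0$, the two tests apply the same calculations to the same data and model, so $T^{PO}=T^O$ and $\hat c_\alpha^{PO}=\hat c_\alpha^O$. (If the critical values are simulated, use the same resamples for both. This changes neither rejection probability.) Hence, with $I$ denoting the indicator function,

$$\big|I(T^{PO}>\hat c_\alpha^{PO})-I(T^O>\hat c_\alpha^O)\big|\le I(\hat A_0\neq A_0).$$

Take expectations and apply (2.5). Q.E.D.

### B.2 PROOF OF PROPOSITION 2.2

Exact sparsity was used only in (B.3). By (2.2) and A6, the small components contribute at most $\lambda_n\tau_n/4$ to $p_{\lambda_n}(\theta_{0n})$. Therefore (B.3) holds after this amount is subtracted from its right-hand side, and the conclusion of Lemma B.1 becomes

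$$\lambda_n\tau_n(N_n-1/4)\le2\Delta_n .$$

If $N_n\ge1$, then $\Delta_n\ge3\lambda_n\tau_n/8>\varepsilon_n$. The rest of the proof of Theorem 2.1 applies without change. Q.E.D.

### B.3 AN EXAMPLE

HR's proof passes through the inequality $\|\tilde\theta_n-\theta_{0n}\|_1<\tau_n$. Under assumptions A1-A4, that inequality can fail in every sample.

Let $\Theta_n=[-2,2]^2$, $\theta_{0n}=(1,0)'$, and $\theta_n^*=(1+2\tau_n,0)'$, with $\lambda_n$ and $\tau_n$ as in A2. Define

$$Q_{n\infty}(\theta)=\|\theta-\theta_{0n}\|_2^2,\qquad Q_n(\theta)=Q_{n\infty}(\theta)-5\tau_n^2\,I(\theta=\theta_n^*).$$

Then A1-A4 hold with $\rho=1$ and $\ell=5$. For large $n$, the penalized objective function at $\theta_n^*$ is $\tau_n^2$ below its value at $\theta_{0n}$. By (B.2) and (B.3), no other point gives a value below that at $\theta_{0n}$. Hence $\tilde\theta_n=\theta_n^*$ and $\|\tilde\theta_n-\theta_{0n}\|_1=2\tau_n$, although $\hat A_0=A_0$.

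The explanation is that A3 says nothing about deviations smaller than $\ell\tau_n^2$. A margin of order $\tau_n^2$ suffices only if its constant is large enough relative to $\ell$. The margin $\lambda_n\tau_n$ eventually exceeds every multiple of $\tau_n^2$, so the proof in Section B.1 works for every $\ell$.
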